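\documentclass[aps,prx,twocolumn,10pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{physics}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Exact and Verifiable Quantum Query Advantage without a Promise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Complement sampling can be solved with probability one from a single quantum sample, but its input is a quantum state and that state must obey a promise. We show that in the query and communication models an exponential advantage with probability one needs neither. We define an explicit search problem on $N$-bit strings, for $N$ a large power of two, in which every string has a solution and solutions can be checked classically in time $\poly(\log N)$. A quantum circuit of size $\poly(\log N)$, with one round of parallel queries, finds a solution with probability exactly $1$ on every string. A classical algorithm that reads at most $(1-1/\log N)N$ bits of a uniformly random string succeeds with probability at most $N^{-(\log N)/3}$. This answers a question of Ben-David and Kundu on exact quantum algorithms for total search problems. A two-party version is solved with certainty from two simultaneous messages of $\poly(\log N)$ qubits, while interactive randomized protocols need $N/\poly(\log N)$ bits.
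\end{abstract}

\maketitle

\paragraph*{Introduction ---}
Benedetti, Buhrman and Weggemans~\cite{BBW} found a quantum advantage of an unusually sharp kind. If a set $S$ contains exactly half of a universe, one copy of the uniform superposition $\ket{S}$ yields an element of the complement $\bar S$ with certainty. To beat guessing by a constant margin, a classical algorithm needs a number of samples linear in the size of the universe. A version of this task has since been run on hardware~\cite{experiment}.

Three conditions accompany the result. The quantum player receives a quantum state, so that, as Ref.~\cite{BBW} points out, the advantage is not one for a problem with classical input and output. Verification is private, since a classical player who can test membership in $S$ wins easily. Finally, the certainty depends on the promise about $|S|$. Can all three conditions be removed while keeping both the certainty and the linear classical cost?

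Certainty and the absence of a promise have been hard to combine. A quantum algorithm is called \emph{exact} if it always stops within its time bound and is always correct. Exponential query speedups by exact algorithms are known for promise problems~\cite{DJ,BH}, and now reach $\mathcal{O}_\epsilon(1)$ versus $\Omega_\epsilon(N^{1-\epsilon})$~\cite{Ye}. For total Boolean functions the gap is at most cubic~\cite{Beals,Midrijanis}, and the best examples are nearly quadratic~\cite{Chiruvella,Ye}.

Between these two cases lie the \emph{total search problems}, where every input has a solution and any proposed solution is easy to check. (Without the second requirement, one could remove a promise by accepting every answer on the inputs that violate it.) Yamakawa and Zhandry~\cite{YZ} gave an exponential speedup for such a problem, and G\"o\"os, Gur, Jain and Li~\cite{GGJL} carried it over to simultaneous messages. Both algorithms are allowed a small probability of failure, and the classical lower bounds stated there have the form $2^{(\log N)^{\Omega(1)}}$. Ben-David and Kundu~\cite[Open Problem~1]{BDK} asked whether any total search problem separates exact quantum from randomized query complexity exponentially, in either direction.

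In this Letter we answer their question with a variant of complement sampling. Its input is an arbitrary bit string, accessed by queries, and anyone with that access can verify the answer. The quantum algorithm never fails, and a classical algorithm has to read almost the entire string. Complete proofs are in the Supplemental Material (SM).

\vspace{.2cm}

\paragraph*{Quantum advantage in coded complement sampling ---}
Let $N=2^n$, with $n$ sufficiently large. In Sec.~\ref{sec:construction} of the SM we associate with every $x\in\{0,1\}^N$ a list of $k=2n^2$ sets $S_1,\dots,S_k$. Each contains exactly half of its universe, whatever $x$ is, and membership can be tested by reading $\poly(n)$ bits of $x$. Finding an element of a single complement is therefore easy. The difficulty comes from a fixed linear code, whose words have $k$ blocks, that ties the answers together.

\begin{problem}[Coded Complement Sampling]
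\label{prob:ccs}
Given query access to $x\in\{0,1\}^N$, output a codeword whose $j$th block lies in $\bar S_j$ for every $j$.
\end{problem}

\begin{theorem}[Informal, from Theorems~\ref{thm:quantum} and~\ref{thm:query} in SM]
\label{thm:main}
Every $x$ has the same nonzero number of solutions, and a solution can be checked deterministically in time $\poly(n)$. There is a uniform quantum circuit of size $\poly(n)$, with one round of parallel queries, that outputs a solution with probability $1$ for every $x$.

For uniformly random $x$, any classical algorithm that makes at most $(1-1/n)N$ queries outputs a solution with probability at most $2^{-n^2/3}$.
\end{theorem}

Apart from its queries, the circuit uses only Hadamard, NOT, CNOT and Toffoli gates, so exactness does not depend on finely tuned rotations. It even prepares the uniform superposition over all solutions. Thus a perfect \emph{quantum} sample of the solution set can be made efficiently from classical data, while a classical algorithm cannot find one element of that set.

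The randomized query complexity in Theorem~\ref{thm:main} is $(1-o(1))N$, asymptotically the largest possible. The polylogarithmic cost of verification cannot be reduced to a constant: a total problem that is this hard on random strings needs $(1-o(1))\log N$ queries to verify (Proposition~\ref{prop:limit} in SM).

Exactness does not follow from repeating a bounded-error algorithm until its answer passes the check, because this gives no worst-case bound on the running time. In fact, known results in proof complexity yield a total search problem with $\mathcal{O}(1)$ randomized and $\Omega(N)$ exact quantum query complexity (Proposition~\ref{prop:reverse} in SM). Together with Theorem~\ref{thm:main}, this settles the question of Ref.~\cite{BDK} in both directions.

Our circuit uses $x$ only to prepare one copy of each $\ket{S_j}$. We can therefore compare these quantum samples with \emph{arbitrary} classical messages, in place of classical samples. Let Alice hold a string that defines the first $k/2$ sets, and Bob a string that defines the others.

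\begin{theorem}[Informal, from Theorem~\ref{thm:comm} in SM]
\label{thm:maincomm}
Alice and Bob can each send one message of $\poly(n)$ qubits to a third party, who then outputs a solution with probability $1$ for every pair of inputs. No shared entanglement or randomness is needed. An interactive classical protocol with shared randomness needs $N/\poly(n)$ bits to succeed with constant probability on uniformly random inputs.
\end{theorem}

This strengthens the separation of Ref.~\cite{GGJL} on both sides: the quantum protocol is exact, and the classical bound is nearly linear in the input length.

\vspace{.2cm}

\paragraph*{The quantum algorithm ---}
The swapper of Ref.~\cite{BBW} rests on the identities
\begin{equation*}
\ket{S}=\frac{\ket{\mathrm{con}}+\ket{\mathrm{bal}}}{\sqrt2},\qquad
\ket{\bar S}=\frac{\ket{\mathrm{con}}-\ket{\mathrm{bal}}}{\sqrt2},
\end{equation*}
where $\ket{\mathrm{con}}$ is the uniform superposition and $\ket{\mathrm{bal}}$ is the phase state of a balanced function. We choose sets for which this function is balanced on every input and also has low degree.

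Each symbol of a codeword is given a sign that depends on $x$. Four signs are combined by the Clauser--Horne--Shimony--Holt expression~\cite{CHSH}
\begin{equation}
f(z)=\tfrac12\left(z_1z_3+z_1z_4+z_2z_3-z_2z_4\right),
\label{eq:chsh}
\end{equation}
known in query complexity as Ambainis's function~\cite{Ambainis}. It takes the values $\pm1$ and has degree two, yet three of its inputs must be fixed to determine it. Its $d$-fold iterate $f_d$ has degree $2^d$, whereas biasing $f_d$ by a constant requires fixing $\Omega(3^d)$ inputs. A block consists of $4^d$ symbols, and it lies in $S_j$ when $f_d$ of its signs is $+1$.

The algorithm prepares each $\ket{S_j}$, swaps it to $\ket{\bar S_j}$, and applies Hadamard gates to all qubits. By the degree bound, the result is supported \emph{entirely} on strings with at most $k2^d$ nonzero symbols. Every such string is within the unique decoding radius of the dual code, so it can be replaced reversibly by its syndrome. A second layer of Hadamard gates gives the uniform superposition over solutions.

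The last steps are Regev's reduction~\cite{Regev}, as used in Ref.~\cite{YZ}. That they can be performed without error on low-degree amplitudes underlies decoded quantum interferometry~\cite{DQI}; see Refs.~\cite{Kramer,RS} for recent oracle separations in that line of work. In Ref.~\cite{YZ} the amplitude vanishes on nonsolutions but has a high-degree tail, on which the decoder can fail. In Ref.~\cite{DQI} it has low degree but only favors good answers. Ours has low degree and also vanishes on all nonsolutions.

Classical hardness comes from the gap between $2^d$ and $3^d$. We follow the list-recovery argument of Ref.~\cite{YZ}: an algorithm can learn $\Omega(k3^d)$ signs for only a limited number of codewords, and each of these is very unlikely to be a solution. To reach $(1-o(1))N$ queries, we define the signs by parities of input bits chosen with an extractor, in the spirit of hardness condensation~\cite{Razborov}.

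The closest work on the classical side is that of Fleming \emph{et al.}~\cite{Fleming} on $\mathsf{PPA}$ and $\mathsf{PPAD}$. They use the Yamakawa--Zhandry hypergraph to build problems that are hard on random strings and total by a counting argument. We claim no priority for obtaining totality in this way. Our contributions are the exact quantum separations and their size.

\vspace{.2cm}

\paragraph*{Towards a test with a classical referee ---}
Regard $x$ as the truth table of a public function on $n$ bits. A player who can evaluate this function in superposition sends one classical message, and a classical referee with no secret checks it. An ideal quantum player is accepted with certainty for \emph{any} choice of function. The choice matters only for excluding classical players.

\begin{corollary}
\label{cor:oracle}
(a) With probability $1$ over a random oracle, there is a total $\mathsf{NP}$ search problem that is solvable in exact quantum polynomial time but not in randomized polynomial time.

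(b) If one-way functions exist, $x$ can be drawn from an efficiently computable keyed family so that every classical polynomial-time player with black-box access to $x$ is accepted with negligible probability.
\end{corollary}

\vspace{.2cm}

\paragraph*{Discussion and future work ---}
The certainty and the linear classical cost seen in complement sampling persist for a publicly verifiable problem with classical input and no promise. Our separations concern queries and communication. They do not give a time lower bound when a circuit for $x$ is revealed. The polynomials in the construction also have large degree, and we make no claim of near-term feasibility.

Two questions seem natural. Can the exact query complexity be lowered to $\mathcal{O}(\log N)$ while the classical cost stays linear? Is there a version whose decoding step is small enough for an experiment like that of Ref.~\cite{experiment}?

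\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Material for}\\
\textbf{\large ``Exact and Verifiable Quantum Query Advantage without a Promise''}
\end{center}

\section{The coded complement sampling problem}
\label{sec:construction}

The input $x\in\{0,1\}^N$ is indexed by $\omega=\F_2^n$. A classical query returns one bit $x_t$. A quantum query is the map $\ket{t,b}\mapsto\ket{t,b\oplus x_t}$, or equivalently, after Hadamard gates on $b$, the map $\ket{t,b}\mapsto(-1)^{bx_t}\ket{t,b}$. Logarithms are in base two. Throughout, $n$ exceeds a suitable absolute constant.

Set $m=3n$ and $k=2n^2$, and let $d$ be the least integer with $(3/2)^d\geq 8m^2$. Define
\begin{equation*}
M=k4^d,\qquad w=k2^d,\qquad \ell=2wm,\qquad a=m\ell,
\end{equation*}
and let $q$ be the least power of two greater than $Mm$. Here $M$ will be the number of symbols in a codeword, $w$ a bound on the degree of the amplitudes, $\ell$ the dimension of the code, and $a$ a threshold on the number of signs known to a classical algorithm. Since $d=\mathcal{O}(\log n)$, all of these numbers are $\poly(n)$. The choice of $d$ gives
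\begin{equation}
a=2m^2k2^d\leq \frac{k3^d}{4}.
\label{eq:gap}
\end{equation}
We also write $p=(3/4)^{k/2}=(3/4)^{n^2}$. As $q^m=2^{\mathcal{O}(n\log n)}$ and $\log(4/3)>1/3$, we have
\begin{equation}
(4q^m+2)\,p\leq 2^{-n^2/3}.
\label{eq:small}
\end{equation}

\subsection{A balanced function of low degree}

Let $f$ be the polynomial in Eq.~\eqref{eq:chsh}. Writing it as $z_1(z_3+z_4)/2+z_2(z_3-z_4)/2$ shows that it maps $\{\pm1\}^4$ to $\{\pm1\}$. Put $f_0(z)=z$, and let $f_d$ be $f$ applied to four copies of $f_{d-1}$ on disjoint sets of variables.

\begin{lemma}
\label{lem:gadget}
The function $f_d:\{\pm1\}^{4^d}\to\{\pm1\}$ has the following properties.
\begin{enumerate}
\item[(i)] It is a multilinear polynomial of degree $2^d$.
\item[(ii)] There is an explicit set $\mu_d$ of variables, containing the first one, such that negating all of them negates $f_d$. In particular, $f_d$ is balanced.
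\item[(iii)] If $v$ variables are fixed and the others are independent and uniform, then $|\mathbb{E}f_d|\leq v/3^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds by induction. For (ii), negating $z_1$ and $z_2$ negates $f$. So we can take $\mu_0=\{1\}$ and let $\mu_d$ consist of the sets $\mu_{d-1}$ in the first two copies of $f_{d-1}$.

For (iii), multilinearity gives $|f_d|\leq1$ on $[-1,1]^{4^d}$. We claim that $|f(\beta)|\leq\|\beta\|_1/3$ for all $\beta\in[-1,1]^4$. Within each orthant the two functions $\|\beta\|_1/3\pm f(\beta)$ are multilinear, so it suffices to check $\beta\in\{-1,0,1\}^4$. With at most one nonzero entry, $f(\beta)=0$. With two, at most one monomial survives, and $|f(\beta)|\leq1/2<2/3$. With three or four, $|f(\beta)|\leq1\leq\|\beta\|_1/3$. This proves the claim.

By induction, $|f_d(\beta)|\leq\|\beta\|_1/3^d$ on $[-1,1]^{4^d}$. The expectation in (iii) equals $f_d(\beta)$, where $\beta$ holds the fixed values and is zero elsewhere.
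\end{proof}

\subsection{The code}

Let $\gamma$ generate the multiplicative group of $\F_q$, and let $\Sigma=\F_q^m$. Both the field and $\gamma$ can be found in time $\poly(n)$. A \emph{message} is a polynomial $P\in\F_q[X]$ of degree less than $\ell$. Its folded Reed--Solomon encoding~\cite{GR} is the word $\Enc(P)\in\Sigma^M$ with symbols
\begin{equation*}
\Enc(P)_i=\left(P(\gamma^{(i-1)m}),P(\gamma^{(i-1)m+1}),\dots,P(\gamma^{im-1})\right),\qquad 1\leq i\leq M.
\end{equation*}
Because $\ell\leq Mm\leq q-1$, the evaluation points are distinct and $\Enc$ is injective. We need the following list-recovery property. The argument is that of Refs.~\cite{GR,GUV}, and is short for our parameters.

\begin{lemma}
\label{lem:list}
Let $L\subseteq\Sigma$ with $|L|<2^m$. Fewer than $q^m$ messages $P$ satisfy $\Enc(P)_i\in L$ for at least $a$ indices $i$.
\end{lemma}

\begin{proof}
There are $2^m$ multilinear monomials in $m$ variables, so some nonzero multilinear polynomial $Q$ over $\F_q$ vanishes on $L$. For $P$ as in the statement, the polynomial
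\begin{equation*}
Q\left(P(X),P(\gamma X),\dots,P(\gamma^{m-1}X)\right)
\end{equation*}
has degree less than $m\ell=a$ and at least $a$ roots of the form $\gamma^{(i-1)m}$. It is therefore zero.

The polynomial $X^{q-1}-\gamma$ is irreducible over $\F_q$~\cite{GR}. In the field $\F_q[X]/(X^{q-1}-\gamma)$ we have $X^{q^j}=\gamma^jX$, and hence $P(\gamma^jX)=P^{q^j}$. So $P$, viewed as an element of this field, is a root of $Q(Y,Y^q,\dots,Y^{q^{m-1}})$. This polynomial in $Y$ has degree less than $q^m$. It is nonzero because distinct multilinear monomials give distinct powers of $Y$. Finally, distinct messages are distinct field elements, since $\ell\leq q-1$.
\end{proof}

\subsection{From the input to the sets}

Fix a basis of $\F_q$ over $\F_2$. We write each symbol of $\Sigma$ as a pair $(u,b)$, where $u\in\F_2^s$, $b\in\F_2$ and $s=m\log q-1$.

A $(\kappa,\epsilon)$ extractor maps any source of min-entropy at least $\kappa$, together with an independent uniform seed, to an output within total variation distance $\epsilon$ of uniform. Guruswami, Umans and Vadhan~\cite{GUV} construct, for all $\kappa\leq s$ and $\epsilon>0$, a polynomial-time $(\kappa,\epsilon)$ extractor on $s$-bit sources with seed length $\mathcal{O}(\log(s/\epsilon))$ and at least $\kappa/2$ output bits. Taking $\kappa=2n$ and $\epsilon=1/(4n)$, we obtain
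\begin{equation*}
\Ext:\F_2^s\times\{1,\dots,D\}\to\omega,\qquad D=\poly(n).
\end{equation*}
We use only the following consequence. For every $Z\subseteq\omega$ with $|Z|\geq N/(2n)$,
\begin{equation}
\left|\{u:\Ext(u,y)\notin Z\text{ for all }y\}\right|<N^2.
\label{eq:disperser}
\end{equation}
Otherwise the uniform distribution on these strings $u$ would have min-entropy at least $2n$, while its image would miss $Z$.

Let $r$ be the least power of two with $r\geq2nMD$. Since $r=\poly(n)$, we can identify $\omega$ with $\F_r\times\F_r\times\F_2^{n-2\log r}$. Choose distinct $\xi_1,\dots,\xi_M\in\F_r$, and define
\begin{equation*}
V_i=\{(\alpha,\xi_i\alpha,0):\alpha\in\F_r\},\qquad
\Gamma_i(u)=\bigcup_{y=1}^D\left(\Ext(u,y)+V_i\right).
\end{equation*}
We call a coset of $V_i$ an \emph{$i$-line}. The $i$-lines partition $\omega$ into $N/r$ sets of size $r$. For $i\neq i'$, an $i$-line and an $i'$-line share at most one point.

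The \emph{sign} of the symbol $(u,b)$ at index $i$ is
\begin{equation*}
\sigma_i(u,b)=(-1)^{b\oplus\pi_i(u)},\qquad\text{where}\quad \pi_i(u)=\bigoplus_{t\in\Gamma_i(u)}x_t.
\end{equation*}
Split $\{1,\dots,M\}$ into $k$ consecutive blocks $B_1,\dots,B_k$ of size $4^d$, and put
\begin{equation*}
S_j=\left\{(c_i)_{i\in B_j}\in\Sigma^{4^d}: f_d\big((\sigma_i(c_i))_{i\in B_j}\big)=+1\right\},\qquad \bar S_j=\Sigma^{4^d}\setminus S_j.
\end{equation*}
Each $\sigma_i$ is balanced because of the bit $b$. By Lemma~\ref{lem:gadget}(ii), $|S_j|=|\bar S_j|$ for every $x$. We can now make Problem~\ref{prob:ccs} precise.

\begin{definition}
A message $P$ \emph{passes block $j$} if $(\Enc(P)_i)_{i\in B_j}\in\bar S_j$. It is a \emph{solution} if it passes all $k$ blocks.
\end{definition}

Whether $P$ is a solution can be decided in time $\poly(n)$ by reading at most $h:=MrD$ bits of $x$, at positions that depend only on $P$.

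\section{Coded complement sampling using quantum queries}

Call a circuit \emph{elementary} if it can be generated in time $\poly(n)$, consists of Hadamard, NOT, CNOT and Toffoli gates, and returns its auxiliary qubits to $\ket{0}$. We omit registers in the state $\ket{0}$ from the notation. Any polynomial-time classical function can be added into a register by an elementary circuit.

\subsection{Preparing the quantum samples}

\begin{lemma}
\label{lem:prepare}
For every $x$ and $j$, the state $\ket{S_j}=|S_j|^{-1/2}\sum_{c\in S_j}\ket{c}$ is prepared exactly by an elementary circuit supplemented with one round of $4^drD$ parallel queries.
\end{lemma}

\begin{proof}
We first prepare the uniform superposition over the strings $b\in\F_2^{4^d}$ with $f_d((-1)^b)=+1$. Start from the uniform superposition over strings whose first bit is $0$. Compute a flag indicating that $f_d((-1)^b)=-1$, and add the flag to every bit in $\mu_d$. The first bit now equals the flag, so a CNOT clears the flag. By Lemma~\ref{lem:gadget}(ii), this maps the initial strings bijectively onto the desired ones.

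Next put every $u_i$, $i\in B_j$, in uniform superposition and apply $b_i\mapsto b_i\oplus\pi_i(u_i)$. The result is $\ket{S_j}$.

After conjugation by a Hadamard gate on $b_i$, this last map is multiplication by $\prod_{t\in\Gamma_i(u_i)}(-1)^{b_ix_t}$. To implement it, write the pairs $(t,b_i)$ for $t\in\Gamma_i(u_i)$ into $rD$ query registers, leaving unused registers at zero. Apply all phase queries at once, and uncompute the registers. Writing and uncomputing the registers requires no queries.
\end{proof}

\subsection{Restricting a state to the code}

Say that $g:\Sigma^M\to\mathbb{C}$ has \emph{degree at most $w$} if it is a linear combination of functions that each depend on at most $w$ symbols. The next lemma is the decoding step of Refs.~\cite{Regev,YZ,DQI}, in the regime where it makes no error.

\begin{lemma}
\label{lem:restrict}
There is an elementary circuit that, for every $g$ of degree at most $w$, maps
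\begin{equation*}
|\Sigma|^{-M/2}\sum_{c\in\Sigma^M}g(c)\ket{c}\quad\longmapsto\quad q^{-\ell/2}\sum_Pg(\Enc(P))\ket{P}.
\end{equation*}
\end{lemma}

\begin{proof}
View words and messages as binary vectors, so that $\Enc(P)=GP$ for a binary matrix $G$. By linearity it suffices to treat the characters $g(c)=(-1)^{e\cdot c}$, where $e\in\Sigma^M$ has at most $w$ nonzero symbols.

We claim that such an $e$ can be computed from $G^{\mathsf T}e$ in deterministic polynomial time. Each $\F_2$-linear functional on $\F_q$ has the form $\alpha\mapsto\mathrm{Tr}(\eta\alpha)$ for a unique $\eta\in\F_q$, where $\mathrm{Tr}$ is the trace to $\F_2$. Under this identification, $e$ becomes a vector $(\eta_0,\dots,\eta_{Mm-1})$ with at most $wm=\ell/2$ nonzero entries. For $P=\sum_{\nu<\ell}P_\nu X^\nu$ we have
\begin{equation*}
(G^{\mathsf T}e)\cdot P=e\cdot GP=\sum_{\nu<\ell}\mathrm{Tr}\Big(P_\nu\sum_t\eta_t\gamma^{t\nu}\Big).
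\end{equation*}
Thus $G^{\mathsf T}e$ specifies the sums $\sum_t\eta_t\gamma^{t\nu}$ for $0\leq\nu<\ell$. These are $\ell$ consecutive Reed--Solomon syndromes with distinct nonzero locators $\gamma^t$. Berlekamp--Massey decoding~\cite{Massey} recovers from them any vector of weight at most $\ell/2$, which proves the claim.

The circuit first applies Hadamard gates, obtaining $\ket{e}$. It computes $G^{\mathsf T}e$ in a second register, and then uses the decoder to clear the first. Hadamard gates on the second register give $q^{-\ell/2}\sum_P(-1)^{e\cdot GP}\ket{P}$, as required.
\end{proof}

\subsection{The exact algorithm}

\begin{theorem}[Exact quantum algorithm]
\label{thm:quantum}
Every $x\in\{0,1\}^N$ has exactly $2^{-k}q^\ell$ solutions. An elementary circuit that does not depend on $x$ maps $\ket{S_1}\otimes\dots\otimes\ket{S_k}$ to the uniform superposition over these solutions, up to a global sign. Consequently, a solution can be found with probability $1$ in time $\poly(n)$, using one round of $h=\poly(n)$ parallel queries.
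\end{theorem}

\begin{proof}
Let $\ket{+}$ be the uniform superposition over $\Sigma^{4^d}$. Since $|S_j|=|\bar S_j|$, the swapper $2\dyad{+}-\mathbb{I}$ of Ref.~\cite{BBW} maps $\ket{S_j}$ to $\ket{\bar S_j}$. Up to a global sign it is an elementary circuit. After applying it to every block, we hold
\begin{equation*}
\bigotimes_{j=1}^k\ket{\bar S_j}=|\Sigma|^{-M/2}\sum_cg(c)\ket{c},\qquad
g(c)=2^{k/2}\prod_{j=1}^k\frac{1-f_d\big((\sigma_i(c_i))_{i\in B_j}\big)}{2}.
\end{equation*}
By Lemma~\ref{lem:gadget}(i), $g$ is a polynomial of degree at most $k2^d=w$ in the signs. Each sign depends on one symbol, so Lemma~\ref{lem:restrict} applies. Its output is
\begin{equation*}
2^{k/2}q^{-\ell/2}\sum_{P\text{ is a solution}}\ket{P}.
\end{equation*}
The circuit is unitary, so this vector has norm one, which gives the number of solutions. The last assertion follows from Lemma~\ref{lem:prepare}.
\end{proof}

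\section{Classical lower bounds}

\subsection{Exposed messages}

Write $\Enc(P)_i=(u_i(P),b_i(P))$. In the following definition, $U$ stands for the set of positions that are still unknown.

\begin{definition}
Let $U\subseteq\omega$. A pair $(i,u)$ is \emph{hidden} for $U$ if at least one of the lines $\Ext(u,y)+V_i$ contains more than $MD$ points of $U$. A message $P$ is \emph{exposed} for $U$ if $(i,u_i(P))$ fails to be hidden for at least $a$ indices $i$.
\end{definition}

No message is exposed for $U=\omega$, because $r>MD$. An exposed message stays exposed when $U$ shrinks. We show that few messages are exposed, and that the others are unlikely to be solutions.

\begin{lemma}
\label{lem:few}
If $|U|\geq N/n$, then fewer than $q^m$ messages are exposed for $U$.
\end{lemma}

\begin{proof}
Fix $i$, and let $Z_i$ be the union of the $i$-lines that contain more than $MD$ points of $U$. The other $i$-lines together contain at most $MD\cdot N/r\leq N/(2n)$ points of $U$. Hence $|Z_i|\geq N/(2n)$. If $(i,u)$ is not hidden, then $\Ext(u,y)\notin Z_i$ for all $y$. By Eq.~\eqref{eq:disperser}, this holds for fewer than $N^2$ strings $u$.

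Let $L$ be the set of symbols $(u,b)$ such that $(i,u)$ is not hidden for some $i$. Then $|L|<2MN^2<N^3=2^m$. The encoding of an exposed message has at least $a$ symbols in $L$, so Lemma~\ref{lem:list} applies.
\end{proof}

\begin{lemma}
\label{lem:fresh}
Suppose that $P$ is not exposed for $U$, and let $U'\subseteq U$ omit at most one point of $U$. Let $x$ be fixed arbitrarily outside $U'$ and uniform on $U'$. For any given $k/2$ blocks, the probability that $P$ passes all of them is at most $p$.
\end{lemma}

\begin{proof}
Write $\Gamma_i=\Gamma_i(u_i(P))$, and call $i$ hidden if $(i,u_i(P))$ is hidden for $U$. For hidden $i$, the set $\Gamma_i$ contains an $i$-line with at least $MD$ points of $U'$. The sets $\Gamma_{i'}$ with $i'\neq i$ consist of at most $(M-1)D$ lines in total, and each of these meets the $i$-line at most once. We can therefore choose a point $t_i\in U'\cap\Gamma_i$ that belongs to no other $\Gamma_{i'}$.

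Condition on all bits of $x$ except those at the points $t_i$. The signs of $\Enc(P)$ at hidden indices are now independent and uniform. The remaining signs are fixed, and there are fewer than $a$ of them. Let $v_j$ be the number of fixed signs in block $j$. By Lemma~\ref{lem:gadget}(iii), the inequality of arithmetic and geometric means, and Eq.~\eqref{eq:gap}, the probability of passing the given blocks is at most
\begin{equation*}
\prod_j\frac{1+v_j/3^d}{2}\leq\left(\frac12+\frac{a}{k3^d}\right)^{k/2}\leq\left(\frac34\right)^{k/2}=p.\qedhere
\end{equation*}
\end{proof}

\subsection{Query model}

\begin{theorem}[Query lower bound]
\label{thm:query}
For uniformly random $x\in\{0,1\}^N$, a randomized algorithm that makes $T\leq(1-1/n)N$ adaptive queries outputs a solution with probability at most $2^{-n^2/3}$.
\end{theorem}

\begin{proof}
By averaging, we may assume that the algorithm is deterministic. We may also assume that it queries exactly $T$ distinct positions. Let $U_t$ be the set of positions not queried in the first $t$ steps. Conditioned on the first $t$ answers, $x$ is uniform on $U_t$.

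For a message $P$, let $\tau(P)$ be the first $t$ at which $P$ is exposed for $U_t$, with $\tau(P)=\infty$ if there is none. Then $\tau(P)\geq1$, and the event $\tau(P)=t$ is determined by the first $t$ answers. On this event, Lemma~\ref{lem:fresh} applies with $U=U_{t-1}$ and $U'=U_t$. Summing over $t$ gives
\begin{equation*}
\Pr[\tau(P)\leq T\text{ and }P\text{ is a solution}]\leq p\,\Pr[\tau(P)\leq T].
\end{equation*}
Every message with $\tau(P)\leq T$ is exposed for $U_T$, and $|U_T|\geq N/n$. Lemma~\ref{lem:few} therefore gives $\sum_P\Pr[\tau(P)\leq T]\leq q^m$. So the probability that some exposed message is a solution is at most $q^mp$.

If the output is not exposed for $U_T$, then by Lemma~\ref{lem:fresh} it is a solution with conditional probability at most $p$. The total success probability is at most $(q^m+1)p$, and Eq.~\eqref{eq:small} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
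On input $1^n$, let $x$ be the truth table of the oracle on $n$-bit strings. (For the finitely many small $n$, accept any answer.) Totality, verification and the exact algorithm hold for every oracle.

Fix a randomized polynomial-time machine. By Theorem~\ref{thm:query} and Markov's inequality, for large $n$ the oracles on which it succeeds with probability at least $2^{-n}$ have measure at most $2^{n-n^2/3}$. These bounds are summable and there are countably many machines, so the Borel--Cantelli lemma gives (a).

For (b), let $x$ be a pseudorandom function with security parameter $n$, which exists if one-way functions do~\cite{HILL,GGM}. Running the player and checking the answer is a classical polynomial-time test with black-box access to $x$. Its acceptance probability differs negligibly from that for uniform $x$, which is at most $2^{-n^2/3}$.
\end{proof}

\subsection{Communication model}

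Alice holds $x^{\mathrm A}\in\{0,1\}^N$ and Bob holds $x^{\mathrm B}\in\{0,1\}^N$. The sets $S_1,\dots,S_{k/2}$ are defined from $x^{\mathrm A}$, and the remaining sets from $x^{\mathrm B}$. A proposed solution is verified with one bit from each player. We require the output of a classical protocol to be determined by its transcript and shared randomness. Announcing the output costs at most $\ell\log q=\poly(n)$ extra bits.

The lower bound uses the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW}, applied as in Ref.~\cite{GGJL}.

\begin{theorem}[Communication separation]
\label{thm:comm}
Every pair of inputs has a solution. A solution can be found with probability $1$ from two simultaneous messages of $\poly(n)$ qubits, without shared entanglement or randomness. On independent uniform inputs, an interactive classical protocol with shared randomness that exchanges at most $C$ bits succeeds with probability at most
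\begin{equation*}
\frac{6hC}{N}+2^{-n^2/3},\qquad\text{where } h=MrD=\poly(n).
\end{equation*}
\end{theorem}

\begin{proof}
Each player sends one copy of each of their states $\ket{S_j}$. The proof of Theorem~\ref{thm:quantum} never uses that different blocks come from the same string, so it gives the first two assertions.

For the lower bound, fix the randomness of the protocol. Call a nonempty set $\cX\subseteq\{0,1\}^N$ \emph{dense off $J$} if its members agree on $J\subseteq\omega$ and
\begin{equation*}
\Pr_{x\in\cX}[x_I=\alpha]\leq2^{-(1-1/h)|I|}\qquad\text{for all }I\subseteq\omega\setminus J\text{ and }\alpha\in\{0,1\}^I.
\end{equation*}
We extend the transcript with extra announcements. Conditioned on the extended transcript, the inputs will be uniform on a product $\cX_{\mathrm A}\times\cX_{\mathrm B}$ whose factors are dense off sets $J_{\mathrm A}$ and $J_{\mathrm B}$. Initially both factors are $\{0,1\}^N$ and $J_{\mathrm A}=J_{\mathrm B}=\emptyset$.

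\emph{Restoring density.} Suppose the speaker has the pair $(\cX,J)$ and sends a bit, which restricts $\cX$ to $\cX'$. Partition $\cX'$ as follows. Let $\cY$ be the set of strings not yet assigned to a part. Choose an inclusion-maximal $I\subseteq\omega\setminus J$ for which some $\alpha$ satisfies
\begin{equation*}
\Pr_{x\in\cY}[x_I=\alpha]\geq2^{-(1-1/h)|I|}.
\end{equation*}
Such a set exists because $I=\emptyset$ qualifies. Make $\{x\in\cY:x_I=\alpha\}$ the next part, and repeat until no strings remain. By maximality, each part is dense off the corresponding set $J\cup I$. The speaker announces which part contains their input, and replaces $(\cX,J)$ by this part and $J\cup I$. A \emph{step} consists of one bit and the announcement that follows it.

\emph{Few positions become fixed.} For each player, the quantity $\Delta=N-|J|-\log|\cX|$ is nonnegative and initially zero. In one step the speaker's $\Delta$ increases by at most
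\begin{equation*}
\log\frac{|\cX|}{|\cX'|}+\log\frac{|\cX'|}{|\cY|}-\frac{|I|}{h},
\end{equation*}
where $\cY$ and $I$ are those of the announced part. The first term has expectation at most $1$, the maximum entropy of a bit. For the second, let $1=y_1>y_2>\cdots$ be the successive values of $|\cY|/|\cX'|$, ending with $0$. Summing over the parts, its expectation is
\begin{equation*}
\sum_\nu(y_\nu-y_{\nu+1})\log\frac1{y_\nu}\leq\int_0^1\log\frac1y\,dy<2.
\end{equation*}
There are at most $C$ steps, so at the end $\mathbb{E}\big[|J_{\mathrm A}|+|J_{\mathrm B}|\big]\leq3hC$. Call a step \emph{regular} if $|J_{\mathrm A}|+|J_{\mathrm B}|\leq N/2$ after it. By Markov's inequality, all steps are regular except with probability at most $6hC/N$.

\emph{Regular runs rarely succeed.} Say that $P$ is exposed for a player if it is exposed for the complement of that player's set $J$. Suppose that after some step $P$ is not exposed for Bob. Whether $P$ passes Bob's blocks depends on at most $h$ positions outside $J_{\mathrm B}$. By density, each assignment to these positions has at most twice its uniform probability. Lemma~\ref{lem:fresh} then shows that $P$ is a solution with conditional probability at most $2p$. The same holds with Alice in place of Bob.

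Now consider the first step at which a given $P$ becomes exposed for either player. Only the speaker's set $J$ has changed, so $P$ is still not exposed for the listener. Conditioned on the extended transcript up to this step, $P$ is therefore a solution with probability at most $2p$. By Lemma~\ref{lem:few}, applied after the last regular step, fewer than $2q^m$ messages become exposed during the regular steps of any run. Summing over $P$ as in Theorem~\ref{thm:query}, the probability that one of them is a solution is at most $4q^mp$.

An output that never becomes exposed is a solution with conditional probability at most $2p$. The success probability is thus at most $6hC/N+(4q^m+2)p$, and Eq.~\eqref{eq:small} applies.
\end{proof}

\section{Limits on verification and on exact algorithms}

We close with two observations that follow from standard arguments. As in Ref.~\cite{BDK}, we describe a total search problem by a family of \emph{certificates}. These are partial assignments such that every input agrees with at least one, and the task is to find one that agrees with the input. A verifier making $v$ queries gives certificates of size at most $v$.

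\subsection{Verification needs logarithmically many queries}

\begin{proposition}
\label{prop:limit}
A total search problem with certificates of size at most $v$ can be solved on a uniformly random input, with probability at least $2/3$, using $v^22^{v+1}$ classical queries. In particular, a lower bound of $\Omega(N)$ queries on uniform inputs forces $v\geq(1-o(1))\log N$.
\end{proposition}

\begin{proof}
Proceed in rounds, keeping the certificates that are consistent with the answers so far. If one of them has been read completely, output it. Otherwise choose a maximal family of them whose sets of unread positions are pairwise disjoint.

If the family has at least $2^{v+1}$ members, read $2^{v+1}$ of them and stop. They agree with the input independently, each with probability at least $2^{-v}$. So one of them agrees with probability at least $1-e^{-2}>2/3$.

If the family is smaller, read all its members. By maximality, every remaining certificate loses an unread position. Some certificate always remains, by totality, so the process ends within $v$ rounds. Each round uses at most $v2^{v+1}$ queries.
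\end{proof}

\subsection{The opposite separation}

\begin{proposition}
\label{prop:reverse}
For all large $N$ there is a total search problem on $N$ bits, with certificates of size three, whose randomized query complexity is $\mathcal{O}(1)$ and whose exact quantum query complexity is $\Omega(N)$.
\end{proposition}

\begin{proof}
Choose $64N$ independent random clauses, each on three of $N$ variables. The input is an assignment, and the task is to find a clause that it falsifies. A fixed assignment falsifies $8N$ clauses on average. By a Chernoff bound, it falsifies fewer than $4N$ with probability at most $e^{-N}$. Hence, with high probability over the formula, every assignment falsifies at least a $1/16$ fraction of the clauses. Testing a constant number of random clauses then solves the problem with bounded error.

Suppose that an exact quantum algorithm solves it with $T$ queries. Its probability $p_K(x)$ of returning the clause $K$ is a real polynomial of degree at most $2T$~\cite{Beals}. Let $\phi_K(x)$ be the cubic polynomial indicating that $K$ is falsified. Exactness gives $\sum_Kp_K\phi_K=1$ on $\{0,1\}^N$. Together with the axioms $x_t^2=x_t$, this is a Nullstellensatz refutation, and hence a polynomial calculus refutation, of degree at most $2T+3$.

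Ben-Sasson and Impagliazzo~\cite{BSI} proved that, over any field of characteristic other than two, refuting a random 3-CNF of constant clause density in the polynomial calculus requires degree $\Omega(N)$ with high probability. Therefore $T=\Omega(N)$.
\end{proof}

\end{document}
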